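\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[noadjust]{cite}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}[thm]{Assumption}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{An Unknown Dictionary Costs One Extra Measurement: Provable Learning from General and Very Sparse Random Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study bounded signals that are $T$-sparse in an unknown dictionary of $K$ atoms in $\RR^p$. Each signal is observed only through its own $m$ random measurements, with Gaussian noise of known level $\sigma$. The measurement vectors are i.i.d.\ from any isotropic distribution with bounded fourth moments. From these data alone we learn a decoder whose mean squared error is within $\eps$ of the Bayes decoder that knows the dictionary and the coefficient distribution and uses $m-1$ measurements. The dictionary and the coefficient distribution are arbitrary. The running time is polynomial in $p$ and $2^m(K/\sigma\eps)^T$, and the number of samples is nearly linear in $p$. In general, neither the extra measurement nor an exponential factor can be avoided. For fixed $T$, small noise and nondegenerate models, we recover the dictionary itself in polynomial time, with $m=T+2$ when the projections have bounded densities. For K-means with separated, incoherent centers and noise comparable to the separation, we show that one very sparse measurement per sample gives polynomial-time recovery without labels.
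\end{abstract}

\section{Introduction}

Many high-dimensional datasets follow a sparse model, in which every sample is a combination of $T$ atoms of a dictionary $D\in\RR^{p\times K}$. If $D$ is known, compressive sensing recovers a sample from a few random measurements. If the samples are known, algorithms such as K-SVD \cite{KSVD} can fit $D$ to them. When the data are too large to acquire or store, we may know neither.

Pourkamali-Anaraki, Becker and Hughes \cite{Source} proposed to learn $D$ in this situation from very sparse random projections, which read only a fraction of the entries of each sample. They analyzed the center update in the special case of K-means. Given the correct cluster assignments, this update is consistent for any i.i.d.\ zero-mean entries with four finite moments, even with one measurement per sample. They presented this as a step toward guarantees for recovering the dictionary.

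The remaining difficulty is circular. Assignments and sparse codes are computed from the dictionary, and the dictionary is computed from them. In this paper we ask how many additional measurements per sample it takes to break this circle efficiently. We make two contributions.

The main contribution is that one additional measurement is enough (Theorem~\ref{thm:main}). Let $\mmse_q$ be the smallest mean squared error attainable from $q$ measurements with Gaussian noise of level $\sigma$, when the dictionary and the coefficient distribution are known. From sketches with $m$ measurements we learn a decoder satisfying
\begin{equation}\label{eq:main}
\E\|\hat x-x\|^2\le \mmse_{m-1}+\eps .
\end{equation}
This holds for every distribution of $T$-sparse signals in the unit ball, and for every isotropic distribution of measurement vectors with bounded fourth moments. The cost is polynomial in $p$ and $2^m(K/\sigma\eps)^T$. It is therefore polynomial for fixed $T$ and logarithmic $m$. For fixed $T$, small noise and nondegenerate models, we also recover the atoms (Theorem~\ref{thm:dict}). They may be highly correlated, and no initialization or uncompressed sample is needed.

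The second contribution removes the labels from the K-means analysis of \cite{Source} (Theorem~\ref{thm:kmeans}). Suppose that the centers are incoherent with the coordinate basis, and that their separation and the noise level are constants. Then one very sparse measurement per sample, reading $O(\log K)$ entries, recovers all centers in polynomial time.

Both results come from learning the characteristic function of the data while the frequency is slowly increased. This requires the \emph{difference of two independent} frequencies, but nothing about their distribution beyond boundedness. Two halves of a sketch provide such a difference. So does a single very sparse vector, because it is the difference of two independent Bernoulli vectors.

\section{Prior Work on Learning from Compressive Measurements}

Blind compressed sensing was introduced in \cite{BCS}, where it is shown that a single sensing matrix cannot determine an unconstrained dictionary. Algorithms using several matrices appear in \cite{Silva,Studer,Source}. Aghagolzadeh and Radha \cite{AR} prove uniqueness for Gaussian matrices with $m>2T$. Their efficient algorithm needs nearly orthogonal atoms and a part of the sensing matrix that is common to all samples. The method of \cite{NSH} for missing entries assumes an incoherent dictionary and is initialized with fully observed samples. The guarantees of \cite{ST} are local.

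The K-means case is a mixture of linear regressions observed in batches of size $m$. For $m=1$ and Gaussian vectors, see \cite{CLS,DK}; a polynomial-time algorithm for mixtures of linear regressions has recently been announced in \cite{MLR}. The batch algorithms of \cite{Kong,Jain} need some batches of size about $\sqrt K$, and \cite{Jain} allows heavy-tailed vectors. In the harder list-decodable setting, \cite{DKKLP} needs batches of size $K^{\delta}$ for a constant $\delta>0$, together with certifiably bounded higher moments. These works recover finitely many regressors, whereas a sparse model contains a continuum of signals.

We use several known ideas. Alternately enlarging a subspace and compressing it by PCA is the implicit moment method of Liu and Li \cite{LL} and Diakonikolas and Kane \cite{DK}. We replace their tensor powers by pointwise products with nearly unimodular functions. Errors then add instead of multiplying, and no Gaussian structure is needed. Marching in frequency is used in cryo-EM \cite{Barnett}. That a held-out measurement is an unbiased regression target is the basis of self-supervised methods \cite{N2N,Ambient}. Our contribution is to solve this regression problem with guaranteed time and sample size. Subspace estimation from two measurements per sample follows \cite{KAS,Kong}.

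We now fix notation. A \emph{sketch} of a random signal $x\in\RR^p$ is a pair $(R,y)$ with
\begin{equation}\label{eq:sketch}
y=R^\top x+\sigma w,\qquad R=[r_1,\dots,r_m],
\end{equation}
where $w\sim\mathcal N(0,I_m)$ and $x,R,w$ are independent. Different sketches are independent. We set
\[
\mmse_q=\E\big\|x-\E[x\mid r_1,y_1,\dots,r_q,y_q]\big\|^2 .
\]
The \emph{sparse-Bernoulli} distribution with parameter $s$ gives probability $1/(2s)$ to each of $\pm1$ and the rest to $0$. Unmarked norms are Euclidean, $L^2$ or operator norms, and $C,c$ denote absolute constants. Running time counts real arithmetic operations, with elementary functions, random sampling and matrix decompositions as standard subroutines. The numerical parameters in each statement are known to the algorithm.

\section{Frequency Continuation and the K-Means Case}

We begin with K-means, where the main tool is easiest to see. The signal $x$ equals the center $d_k$ with probability $\lambda_k\ge\lambda>0$, for $k=1,\dots,K$ and $K\ge2$. As in \cite{Source}, noise $\nu\sim\mathcal N(0,\frac{\sigma^2}{p}I)$ is added before projecting. In this section we therefore observe $r$ and the single number $y=\ip{r}{x+\nu}$.

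\begin{thm}\label{thm:kmeans}
Let $r$ have i.i.d.\ sparse-Bernoulli entries with $s\ge2$. Suppose that $\|d_k\|\le1$, $\|d_k\|_\infty\le\alpha$, $\|d_k-d_l\|\ge\Delta>0$ for $k\ne l$, and
\begin{equation}\label{eq:flat}
\Delta^2\ge 15\,s\,(\alpha^2+\sigma^2/p)\ln(2K).
\end{equation}
Then, with probability at least $0.9$, all centers can be recovered to error $\eps$ using
\[
\poly(p,1/\lambda,1/\Delta,1/\eps)\cdot K^{C\sigma^2/\Delta^2}
\]
unlabeled samples and operations.
\end{thm}

A measurement reads $p/s$ entries on average. If $\alpha^2=\mu/p$, condition \eqref{eq:flat} asks that this number be at least $15(\mu+\sigma^2)\ln(2K)/\Delta^2$. The centers need not be linearly independent, and $K$ may be much larger than $p$.

\subsection{Learning the Characteristic Function}

In this subsection $x$ is any random vector in the unit ball of $\RR^p$. Write
\[
\phi(\xi)=\E\,e^{i\ip{\xi}{x}},\qquad f_x^t(\xi)=e^{it\ip{\xi}{x}},
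\]
and let $\pi$ be any distribution on the ball of radius $B\ge1$.

\begin{lem}\label{lem:cont}
Let $0<\eta<1$ and $\delta=\eta^2/(60B^2)$. Suppose that for every $t\in[0,1]$:
\begin{itemize}
\item[(i)] some subspace of $L^2(\pi)$ of dimension at most $J$ is within distance $\delta$ of $f_x^t$ for almost every $x$;
\item[(ii)] we can draw independent triples $(\xi,\xi',\zeta)$ with $(\xi,\xi')\sim\pi\otimes\pi$, $\E[\zeta\mid\xi,\xi']=\phi(t\xi-t\xi')$ and $\E|\zeta|^2\le A$.
\end{itemize}
Then $\poly(p,J,A,B,1/\eta)$ triples and operations produce a vector-valued function $H$ with the following property. With probability at least $1-\eta$, the map $Ub=b^\top H$ is a contraction into $L^2(\pi)$ and
\[
\E_x\|f_x^1-UU^*f_x^1\|^2\le\eta^2 .
\]
The dimension of $H$, its supremum on the ball and the cost of evaluating it are polynomial in the same parameters.
\end{lem}

\begin{proof}
Let $1/h=\lceil 2B^2/\eta\rceil$ and $\chi=h^2B^2/2$. At time $jh$ we keep a function $F$ with values in $\mathbb C^J$ and $\|F(\xi)\|\le\sqrt J/\delta$. We maintain that there are vectors $a_x$ with $\|a_x\|\le1$ and
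\[
\E_x\|f_x^{jh}-a_x^\top F\|^2\le e_j^2 .
\]
The $a_x$ appear only in the analysis. Initially $F=(1,0,\dots,0)$ and $e_0=0$. Put $t=(j+1)h$ and $f_x=f_x^t$. A round has four steps and uses fresh triples.

\emph{1) Enlarge.} Let $G(\xi)=F(\xi)\otimes(1,\xi)$, $Sb=b^\top G$ and $b_x=a_x\otimes(1,ihx)$. Then $\|b_x\|^2\le2$ and
\[
Sb_x=(a_x^\top F)\,(1+ih\ip{\xi}{x}).
\]
For real $|u|\le hB$ we have $|e^{iu}-1-iu|\le\chi$ and $|1+iu|\le1+\chi$. Since $|f_x^{jh}|=1$, this gives
\begin{equation}\label{eq:enlarge}
(\E_x\|f_x-Sb_x\|^2)^{1/2}\le(1+\chi)e_j+\chi .
\end{equation}

\emph{2) Normalize.} Estimate $\Sigma=S^*S=\E\,\overline{G}G^\top$ by a sample mean $\hat\Sigma$ with $\|\hat\Sigma-\Sigma\|\le\delta^2$. Put
\[
M=\hat\Sigma+\delta^2I,\qquad H=(M^{-1/2})^\top G,
\]
so that $U=SM^{-1/2}$. The matrix $E=M-\Sigma$ satisfies $0\preceq E\preceq2\delta^2I$. Hence $U$ is a contraction, and $\Pi=UU^*$ satisfies $0\preceq\Pi\preceq I$. For every $b$,
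\begin{align*}
\|(I-\Pi)Sb\|^2&\le b^*(\Sigma-\Sigma M^{-1}\Sigma)b\\
&=b^*(E-EM^{-1}E)b\le2\delta^2\|b\|^2 .
\end{align*}
Together with \eqref{eq:enlarge}, this yields
\begin{equation}\label{eq:normalize}
(\E_x\|f_x-\Pi f_x\|^2)^{1/2}\le(1+\chi)e_j+\chi+2\delta .
\end{equation}

\emph{3) Compress.} Let $\psi_x=U^*f_x=\E_\xi[\overline{H(\xi)}f_x(\xi)]$, which has norm at most $1$. Because $\xi$ and $\xi'$ are independent,
\[
\Gamma:=\E_x\,\psi_x\psi_x^*=\E\big[\zeta\,\overline{H(\xi)}\,H(\xi')^\top\big].
\]
This identity is exact, whatever errors were made in earlier rounds. Take the Hermitian part $\hat\Gamma$ of a sample mean, with $\|\hat\Gamma-\Gamma\|\le\delta^2/J$. Let $W$ hold its top $J$ orthonormal eigenvectors, and let $P=WW^*$. For any orthogonal projector $P_0$ of rank $J$ we have $\tr P\hat\Gamma\ge\tr P_0\hat\Gamma$, so
\begin{equation}\label{eq:pca}
\tr(I-P)\Gamma\le\tr(I-P_0)\Gamma+2J\|\hat\Gamma-\Gamma\| .
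\end{equation}
Choose the range of $P_0$ to contain the image under $U^*$ of the subspace in (i). Then $\E_x\|\psi_x-P\psi_x\|^2\le3\delta^2$. Thus replacing $\Pi f_x=U\psi_x$ by
\[
UP\psi_x=(W^*\psi_x)^\top W^\top H
\]
adds at most $2\delta$ to the error. The new $a_x$ is $W^*\psi_x$.

\emph{4) Clip.} The new $F$ equals $W^\top H$ where this vector has norm at most $\sqrt J/\delta$, and zero elsewhere. Since $\E\|W^\top H\|^2\le J$, the clipped set has probability at most $\delta^2$. On it the error has modulus $|f_x|=1$, so clipping adds at most $\delta$.

We may therefore take $e_{j+1}=(1+\chi)e_j+\chi+5\delta$. We have $\chi/h\le\eta/4$ and $5\delta/h\le\eta/4$, so $e_{1/h}\le e^{1/4}\eta/2\le\eta$. Output the function $H$ of the last round and use \eqref{eq:normalize}.

Throughout, $\|G\|\le2B\sqrt J/\delta$ and $\|H\|\le2B\sqrt J/\delta^2$ pointwise. By Chebyshev's inequality, polynomially many triples make each of the $2/h$ sample means accurate with probability $1-\eta h/2$. Evaluating $H$ takes one pass through the rounds.
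\end{proof}

\begin{lem}\label{lem:prod}
Suppose that Lemma~\ref{lem:cont} has succeeded for two distributions $\pi_1,\pi_2$. Let $v(x)$ be a vector of dimension at most $p+1$ with $\|v(x)\|\le2$, and let
\[
\Psi(\xi)=\E[v(x)e^{i\ip{\xi}{x}}].
\]
Suppose we can draw independent triples $(\xi_1,\xi_2,\zeta)$ with $(\xi_1,\xi_2)\sim\pi_1\otimes\pi_2$, $\E[\zeta\mid\xi_1,\xi_2]=\Psi(\xi_1+\xi_2)$ and $\E\|\zeta\|^2\le A$. Then at polynomial cost, with probability at least $1-\eta$, we obtain a function $\hat\Psi(\xi_1,\xi_2)$ within $5\eta$ of $\Psi(\xi_1+\xi_2)$ in $L^2(\pi_1\otimes\pi_2)$.
\end{lem}

\begin{proof}
As a function of $(\xi_1,\xi_2)$, the target is $\E_x[v(x)\,f_x^1\otimes f_x^1]$. The factors $f_x^1$ have norm $1$, and the maps $U_aU_a^*$ are contractions. Hence applying $U_1U_1^*\otimes U_2U_2^*$ changes the target by at most $4\eta$. The image of the target under $U_1^*\otimes U_2^*$ is the array
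\[
\E\big[\zeta\otimes\overline{H_1(\xi_1)}\otimes\overline{H_2(\xi_2)}\big].
\]
Estimate it to Euclidean error $\eta$ by a sample mean, and apply the contraction $U_1\otimes U_2$.
\end{proof}

\subsection{Center Recovery}

\begin{proof}[Proof of Theorem~\ref{thm:kmeans}]
Since $s\ge2$, there is $\varrho\in[\frac1{2s},\frac12]$ with $2\varrho(1-\varrho)=1/s$. If $a,a'$ are independent vectors with i.i.d.\ Bernoulli$(\varrho)$ entries, then $a-a'$ has the distribution of $r$. For each sample, draw $(a,a')$ from its conditional distribution given $a-a'=r$.

Let $\omega^2=15s\ln(2K)/\Delta^2$. Then $\omega\ge1$, and \eqref{eq:flat} gives $\omega\alpha\le1$ and $\omega^2\sigma^2\le p$. Put $\xi=\omega a$, $\xi'=\omega a'$ and
\[
\zeta=\exp\big(it\omega y+t^2\omega^2\sigma^2\|r\|^2/(2p)\big).
\]
Then $\E[\zeta\mid\xi,\xi']=\phi(t\xi-t\xi')$, and
\[
\E|\zeta|^2\le\Big(1+\frac{e^{\omega^2\sigma^2/p}-1}{s}\Big)^p\le(2K)^{30\sigma^2/\Delta^2}.
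\]
Lemma~\ref{lem:cont} applies to the law of $\xi$ with $J=K$ and $B=\omega\sqrt p$. By conjugation it also applies to the law of $-\xi$. Lemma~\ref{lem:prod} with $v=1$ now approximates $\phi(\omega a-\omega a')$ in $L^2$ to any inverse polynomial accuracy.

We extract the centers by shift invariance, as in \cite{ESPRIT,HK}. Draw fresh Bernoulli vectors $a_1,\dots,a_N,a_1',\dots,a_N'$, with $N=\lceil CK^2\ln(pK)\rceil$. Let $a_u^{j,b}$ be $a_u$ with its $j$th entry set to $b\in\{0,1\}$. Define the $N\times N$ matrices
\[
\Phi_{j,b}=\tfrac1N\big[\phi(\omega a_u^{j,b}-\omega a_{u'}')\big]_{u,u'} .
\]
The law of $a_u^{j,b}$ has density at most $2s$ relative to that of $a$, and $s\le p$ by \eqref{eq:flat}. By Markov's inequality, with probability $0.95$ we thus know all $\Phi_{j,b}$ to any prescribed inverse polynomial error $\delta'$.

Let $\Omega_j$ and $\Omega$ be the $N\times K$ matrices with entries $N^{-1/2}e^{i\omega\ip{a_u^{j,0}}{d_k}}$ and $N^{-1/2}e^{i\omega\ip{a_u'}{d_k}}$. With $z_{kj}=e^{i\omega d_{kj}}$,
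\begin{equation}\label{eq:pencil}
\Phi_{j,b}=\Omega_j\diag_k(\lambda_kz_{kj}^{\,b})\,\Omega^* .
\end{equation}
For $k\ne l$, the inequality $1-\cos u\ge u^2/3$ on $[-2,2]$ gives
\begin{align*}
|\E(\Omega_j^*\Omega_j)_{kl}|^2&=\prod_{j'\ne j}\Big(1-\frac{1-\cos\omega(d_{kj'}-d_{lj'})}{s}\Big)\\
&\le e^{-\omega^2(\Delta^2-4\alpha^2)/(3s)}\le(4K)^{-2}.
\end{align*}
The same bound holds for $\Omega$. By Hoeffding's inequality, with probability $0.99$ all off-diagonal entries of these Gram matrices have modulus at most $1/(2K)$. Their eigenvalues then lie in $[\frac12,\frac32]$, and the $K$th singular value of $\Phi_{j,0}$ is at least $\lambda/2$.

Let $E_k$ be the $k$th diagonal matrix unit. By \eqref{eq:pencil},
\[
X_j:=\Phi_{j,0}^+\Phi_{j,1}=\sum_kz_{kj}P_k,\qquad P_k=(\Omega^*)^+E_k\Omega^* .
\]
The $P_k$ are rank-one projectors with $P_kP_l=0$ for $k\ne l$ and $\|P_k\|\le\sqrt3$. For matrices of equal rank, $\|Y^+-Z^+\|\le2\|Y^+\|\|Z^+\|\|Y-Z\|$ \cite{Wedin}. After truncating the estimate of $\Phi_{j,0}$ to rank $K$, we therefore know $X_j$ to error $O(\delta'/\lambda^2)$.

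Let $X=\sum_jg_jX_j$ with independent standard complex Gaussians $g_j$. The vectors $z_k$ and their pairwise differences have norm at least $1$. Hence, with probability $0.98$, we have $\|g\|_1\le100p$, and the eigenvalues $\sum_jg_jz_{kj}$ are at distance at least $1/(10K)$ from each other and from $0$. Outside the discs of radius $1/(30K)$ around these $K+1$ points, the resolvent of $X$ has norm $O(K^2)$.

By the Neumann series and Cauchy's integral formula, the spectral projectors for the $K$ eigenvalues of largest modulus of the estimated $X$ are within $\delta'\poly(p,1/\lambda)$ of the $P_k$, provided $\delta'$ is small enough. Finally, $z_{kj}=\tr P_kX_j$, and $d_{kj}=\arg(z_{kj})/\omega$ because $|\omega d_{kj}|\le1$. An inverse polynomial $\delta'$ gives error $\eps$.
\end{proof}

\section{Blind Decoding and Dictionary Learning}

We now turn to general dictionaries and to the sketches \eqref{eq:sketch}.

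\begin{assumption}\label{ass:main}
The signal is $x=Dc$, where $D\in\RR^{p\times K}$ is fixed and $c$ is random, with $\|c\|_0\le T$, $1\le T\le K$ and $\|x\|\le1$. The columns of $R$ are i.i.d.\ with $\E rr^\top=I$. For some $\beta\ge1$, we have $\E\ip{r}{v}^4\le\beta$ for every unit vector $v$ in the span of at most $2T$ atoms.
\end{assumption}

For i.i.d.\ zero-mean entries of unit variance and excess kurtosis $\kappa$, we have $\E\ip rv^4=3+\kappa\|v\|_4^4$. Thus, after scaling, every distribution considered in \cite{Source} satisfies the assumption. If the vectors $v$ obey $\|v\|_\infty^2\le\mu/p$, then sparse-Bernoulli projections with $s\le p/\mu$, scaled by $\sqrt s$, have $\beta\le4$.

\begin{thm}\label{thm:main}
Let Assumption~\ref{ass:main} hold, with $m\ge2$, $0<\sigma\le1$ and $0<\eps<\frac12$. Put
\[
\Lambda=2^m\Big(\frac{K\beta}{\sigma\eps}\Big)^T .
\]
There is an algorithm that takes $p\ln(2p)\Lambda^{C}$ sketches and returns a decoder $\hat x$ satisfying \eqref{eq:main} on a new sketch. The expectation includes the training data and the internal randomness. Training and decoding take $\poly(p,\Lambda)$ operations. The algorithm is not given $D$, the distribution of $c$, or the distribution of $r$.
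\end{thm}

The theorem requires no identifiability condition. If a distribution of projections suits the data poorly, this shows up in $\mmse_{m-1}$. Sketches with less noise, or none, are covered by adding independent noise up to level $\sigma$.

The theorem also bounds the number of distinct random matrices. Suppose that, as in \cite{Source}, the samples are split into $L$ blocks with one matrix per block. We can decode a block after training on one sample from each other block. Then $L=\lceil p\ln(2p)\Lambda^C\rceil+1$ suffices, however large the dataset is.

\subsection{Learning the Decoder}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $q=m-1$. It suffices to obtain excess error $O(\eps)$, since $\eps$ can be rescaled. All decoders below take values in the unit ball, so their loss is at most $4$.

For a single column $r$ with measurement $y$, we have $\E[yr\mid x]=x$, $\E[y^2\mid x]\le2$ and $\E[y^4\mid x]\le10\beta$. By isotropy and the Cauchy--Schwarz inequality, every event $\mathcal B$ satisfies
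\begin{equation}\label{eq:bias}
\big\|\E[yr\one_{\mathcal B}\mid x]\big\|^2\le\E[y^2\one_{\mathcal B}\mid x].
\end{equation}

\emph{1) Finding the span.} For $Y_0\ge1$, let
\[
z_j=y_jr_j\one\{|y_j|\le Y_0,\ \|r_j\|^2\le Y_0^4p\}.
\]
Given $x$, the discarded event has probability at most $11\beta/Y_0^4$. By \eqref{eq:bias}, $\|\E[z_j\mid x]-x\|^2\le11\beta/Y_0^2$ and $\|\E[z_j\mid x]\|^2\le2$. Hence $\E z_1z_2^\top$ is within $10\sqrt\beta/Y_0$ of $\E xx^\top$.

The matrix $Z=z_1z_2^\top$ has $\|Z\|$, $\|\E ZZ^\top\|$ and $\|\E Z^\top Z\|$ at most $Y_0^8p$. By the matrix Bernstein inequality \cite{Tropp}, the mean of $n_1$ copies has expected error $O(\sqrt a+a)$ in operator norm, where $a=Y_0^8p\ln(2p)/n_1$. Let $Q$ hold the top $\min(p,K)$ orthonormal eigenvectors of the symmetrized mean. The rank of $\E xx^\top$ is at most $K$. So, for any $\upsilon\in(0,1)$, inequality \eqref{eq:pca} gives
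\begin{equation}\label{eq:span}
\E\|x-QQ^\top x\|^2\le\upsilon
\end{equation}
with $n_1=p\ln(2p)\poly(K,\beta,1/\upsilon)$. The expectation includes $Q$.

\emph{2) Reduction to $p\le K$.} The remaining steps use $n_2=\Lambda^{O(1)}$ sketches, including the one to be decoded, and $n_2$ does not depend on $\upsilon$. Consider an ideal experiment in which these are sketches of $QQ^\top x$ instead of $x$. By \eqref{eq:span}, the relative entropy between the two experiments, with the signals included, is at most $n_2m\upsilon/(2\sigma^2)$. Take $\upsilon=\eps^2\sigma^2/(n_2m)$. By Pinsker's inequality their total variation distance is at most $\eps$.

Changing the target from $x$ to $QQ^\top x$ changes any risk by at most $4\sqrt\upsilon$. Thus every decoder, including the Bayes decoder of the real experiment, has the same risk in both experiments up to $O(\eps)$. It suffices to compete with the Bayes decoder of the ideal experiment. That decoder depends on $R$ only through $Q^\top R$.

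We therefore rename $Q^\top x$ and $Q^\top r$ as $x$ and $r$. Now $p\le K$, the signal is $T$-sparse in $Q^\top D$, and $r$ is isotropic. In place of the fourth moment bound we use a tail bound. If $y^\circ$ is the real measurement corresponding to an ideal one $y$, then
\[
y^2\one\{|y|>Y\}\le4(y^\circ)^2\one\{|y^\circ|>Y/2\}+4(y-y^\circ)^2 .
\]
For $Y=\sqrt\beta/\eps$, the right side has mean $O(\eps^2)$. From the last column, define
\[
u=y_mr_m\one\{|y_m|\le Y\},\qquad\tilde x=\E[u\mid x].
\]
By \eqref{eq:bias}, with the expectation again including $Q$,
\begin{equation}\label{eq:tilde}
\|\tilde x\|\le\sqrt2,\qquad\E\|\tilde x-x\|^2=O(\eps^2).
\end{equation}

After forming $u$, replace every column of norm above $\rho=\sqrt{Km/\eps}$ by zero, and replace its measurement by fresh $\mathcal N(0,\sigma^2)$ noise. The result is again of the form \eqref{eq:sketch}, with i.i.d.\ columns of norm at most $\rho$. A sketch is altered with probability at most $\eps$, so $\mmse_q$ grows by at most $4\eps$. We use these bounded columns from now on.

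\emph{3) Frequency continuation.} Let $0<\eta<\eps$ be a number fixed in Step 4, and put $\tau=2q+4\ln(1/\eta)$. For $g\sim\mathcal N(0,I_k)$ with $k\le q$, we have
\begin{equation}\label{eq:chi}
\PP(\|g\|^2>\tau)\le2^{k/2}e^{-\tau/4}\le\eta .
\end{equation}
A \emph{truncated draw} is the vector $\theta=\sigma^{-1}g\,\one\{\|g\|^2\le\tau\}$. Let $\pi_1$ and $\pi_2$ be the laws of $\sum_{j\le k}\theta_jr_j$ for $k=\lceil q/2\rceil$ and $k=\lfloor q/2\rfloor$, respectively. An empty sum is zero. Both laws are supported in the ball of radius $B=\rho\sqrt{q\tau}/\sigma$.

For $\vartheta\in\RR^m$ drawn independently of the sketch, put
\[
\zeta(\vartheta)=\exp(i\vartheta^\top y+\sigma^2\|\vartheta\|^2/2).
\]
Then $\E[\zeta(\vartheta)\mid x,R,\vartheta]=e^{i\ip{R\vartheta}{x}}$. Since $2k\le m$, we may take $\vartheta=t(\theta,-\theta')$, padded with zeros, where $\theta$ and $\theta'$ are independent truncated draws. They act on disjoint columns. This verifies (ii) of Lemma~\ref{lem:cont}, with $A=e^{2\tau}$.

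To verify (i), let $\ell=\lceil e^2B+\ln(1/\delta)\rceil$. Truncating the exponential series of $f_x^t$ below degree $\ell$ causes an error of at most $B^\ell/\ell!\le e^{-\ell}\le\delta$. The truncation is a polynomial of degree less than $\ell$ in $T$ of the $K$ linear forms $\ip{\xi}{d_k}$. So we may take $J=(K\ell)^T$.

Apply Lemma~\ref{lem:cont} to $\pi_1$ and $\pi_2$. Then apply Lemma~\ref{lem:prod} with $v(x)=(1,\tilde x)$, using the label $\zeta(\vartheta)(1,u)$. Here $\vartheta=(\theta^{(1)},\theta^{(2)},0)$ consists of independent truncated draws of lengths $\lceil q/2\rceil$ and $\lfloor q/2\rfloor$. The label has the required conditional mean because, given $x$, the vector $u$ is independent of the first $q$ columns and their measurements. Its second moment is at most $e^{2\tau}(1+KY^2)$. With probability at least $1-3\eta$ we obtain $\hat\Psi$ as in Lemma~\ref{lem:prod}.

\emph{4) Decoding.} Let $(R,y)$ now denote the first $q$ columns and measurements of the new sketch, with signal $x$ and noise $\sigma w$. With $x'$ an independent copy of the signal, define
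\begin{align*}
V=(V_0,V_1)&=\E_{x'}\Big[(1,\tilde x')\,e^{-\|y-R^\top x'\|^2/(2\sigma^2)}\Big]\\
&=\E_{\theta\sim\mathcal N(0,I_q/\sigma^2)}\big[e^{-i\theta^\top y}\,\Psi(R\theta)\big].
\end{align*}
By Bayes' rule, $V_1/V_0=\E[\tilde x\mid R,y]$.

Split $R=[R^{(1)},R^{(2)}]$ into the two halves used above. Let $\hat V$ be the real part of the mean of
\[
e^{-i\theta^\top y}\,\hat\Psi\big(R^{(1)}\theta^{(1)},R^{(2)}\theta^{(2)}\big)
\]
over $\lceil\eta^{-2}\rceil$ independent pairs $\theta=(\theta^{(1)},\theta^{(2)})$ of truncated draws. The argument of $\hat\Psi$ has law $\pi_1\otimes\pi_2$, and the phase has modulus one. Hence replacing $\hat\Psi$ by $\Psi$ costs at most $5\eta$ in expected norm. Sampling costs at most $2\eta$, and truncation costs at most $8\eta$ by \eqref{eq:chi}. So, when training has succeeded,
\begin{equation}\label{eq:V}
\E\|\hat V-V\|\le15\eta .
\end{equation}

Next we bound $V_0$ from below. The signals lie in at most $K^T$ unit balls of dimension at most $T$. Partition them into at most $N_0=(6K\rho\sqrt q/\sigma)^T$ cells of diameter at most $\sigma/(\rho\sqrt q)$. With probability at least $1-\eps$, the cell of $x$ has mass at least $\eps/N_0$. Every $x'$ in this cell has $\|y-R^\top x'\|\le\sigma(\|w\|+1)$. As in \eqref{eq:chi}, $\|w\|^2\le2q+4\ln(1/\eps)$ with probability at least $1-\eps$. Therefore, with probability at least $1-2\eps$,
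\[
V_0\ge v_0:=\eps^5e^{-2q-1}/N_0 .
\]

Choose $\eta=\eps^2v_0$. By \eqref{eq:V}, outside an event of probability $O(\eps)$ we have $\|\hat V-V\|\le\eps V_0$. Using $\|V_1/V_0\|\le\sqrt2$, we then get
\[
\|\hat V_1/\hat V_0-V_1/V_0\|\le5\eps .
\]
Let $\hat x$ be the projection of $\hat V_1/\hat V_0$ onto the unit ball, or $0$ if $\hat V_0\le0$. By \eqref{eq:tilde}, $V_1/V_0$ is within $O(\eps)$ in $L^2$ of $x^\star=\E[x\mid R,y]$, which lies in the ball. Thus $\E\|\hat x-x^\star\|^2=O(\eps)$. By orthogonality of conditional expectation, this is exactly the excess of the risk over $\mmse_q$.

\emph{5) Cost.} For $a\ge0$ we have $a^T\le T!\,e^a\le K^Te^a$. Taking $a=m$ shows that $N_0$, $1/\eta$ and $e^\tau$ are $\Lambda^{O(1)}$. Taking $a=\tau$ gives the same for $B^T$ and $1/\delta$. Taking $a=\ln(1/\delta)$ then gives it for $J$. Hence $n_2=\Lambda^{O(1)}$ and $n_1=p\ln(2p)\Lambda^{O(1)}$, and the running time is $\poly(p,\Lambda)$.
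\end{proof}

\subsection{Signal Recovery}

Any bound on $\mmse_{m-1}$ proved for a known dictionary now transfers to an unknown one. We record two. The first is a standard small-ball argument; see \cite{LM}.

\begin{lem}\label{lem:oracle}
Let Assumption~\ref{ass:main} hold and let $0<\eps<\frac12$.
\begin{itemize}
\item[(a)] If $q\ge C\beta^2(T\ln(2K)+\ln(1/\eps))$, then $\mmse_q\le64\beta\sigma^2+4\eps$.
\item[(b)] Suppose that, for some $0<\lambda\le1$, every unit vector $v$ in the span of at most $2T$ atoms satisfies
\begin{equation}\label{eq:small}
\PP(|\ip rv|\le t)\le t/\lambda\quad\text{for all }t>0 .
\end{equation}
If $0<\sigma\le(\lambda\eps/K)^{CT}$, then $\mmse_{T+1}\le9\eps$.
\end{itemize}
\end{lem}

\begin{proof}
Let $\mathcal M$ be the set of $T$-sparse combinations of atoms that lie in the unit ball.

(a) For unit $v$ in the span of at most $2T$ atoms, the Paley--Zygmund inequality gives $\PP(|\ip rv|\ge\frac12)\ge1/(2\beta)$. Within one such span, these events form a class of VC dimension $O(T)$. Apply the VC uniform convergence bound, and a union bound over at most $K^{2T}$ spans. With probability at least $1-\eps$, every such $v$ has $|\ip{r_j}v|\ge\frac12$ for at least $q/(4\beta)$ columns, so $\|R^\top v\|^2\ge q/(16\beta)$. The least squares estimate $\hat x$ over $\mathcal M$ satisfies $\|R^\top(\hat x-x)\|\le2\sigma\|w\|$, and the claim follows.

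(b) Let $q=T+1$, and use least squares over a $\sigma$-net of $\mathcal M$ of size at most $(3K/\sigma)^T$. Comparison with the net point nearest to $x$ gives $\E\|R^\top(\hat x-x)\|^2\le9q\sigma^2$. So $\|R^\top(\hat x-x)\|\le3\sigma\sqrt{q/\eps}$ with probability at least $1-\eps$. By \eqref{eq:small}, the probability that some net point farther than $\sqrt\eps$ from $x$ satisfies this inequality is at most
\[
\Big(\frac{3K}{\sigma}\Big)^T\Big(\frac{3\sigma\sqrt q}{\lambda\eps}\Big)^{T+1}\le\eps .
\]
The risk is therefore at most $\eps+4\cdot2\eps$.
\end{proof}

Consider again sparse-Bernoulli projections with $s=p/\mu$. By (a) and Theorem~\ref{thm:main}, $m=O(T\ln(2K)+\ln(1/\eps))$ measurements give blind error $O(\sigma^2+\eps)$. Each sketch reads at most $\mu m$ entries of its sample on average, whatever the value of $p$. Condition \eqref{eq:small} holds when the entries of $r$ are independent with densities at most $1/(2\sqrt2\lambda)$, since then $\ip rv$ has density at most $1/(2\lambda)$ \cite{RV}.

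\subsection{Dictionary Recovery}

To identify the atoms we need conditions on the model. For a set $S$ of atoms, let $\mathcal V_S$ be their span and $P_S$ the orthogonal projector onto it.

\begin{assumption}\label{ass:dict}
The atoms have unit norm, $K\ge2T$, and $\|c\|_0=T$ almost surely. For some $0<\lambda<\frac12$:
\begin{itemize}
\item[(i)] $\|Db\|\ge\lambda\|b\|$ for every $2T$-sparse $b$;
\item[(ii)] every set $S$ of size $T$ is the support of $c$ with probability at least $p_0=(\lambda/K)^T$;
\item[(iii)] $\PP(|\ip vx|\le t\mid S)\le t/\lambda$ for all such $S$, all unit $v\in\mathcal V_S$ and all $t>0$.
\end{itemize}
\end{assumption}

\begin{thm}\label{thm:dict}
Let Assumptions~\ref{ass:main} and~\ref{ass:dict} hold, with $0<\eps<\frac12$ and $0\le\sigma\le(\lambda\eps/K)^{CT^2}$. Suppose that either
\begin{itemize}
\item[(a)] $\beta\le4$ and $m\ge C(T\ln(K/\lambda)+\ln(1/\eps))$, or
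\item[(b)] condition \eqref{eq:small} holds and $m\ge T+2$.
\end{itemize}
Then, with probability at least $0.9$, all atoms can be recovered to error $\eps$, up to sign and order. The algorithm uses
\[
n=p\ln(2p)\,\big(K\beta/(\lambda\eps)\big)^{O(T^3)}
\]
sketches and $\poly(n)$ operations.
\end{thm}

\begin{proof}
We use $N=\lceil(K/\lambda)^{C_1T}\rceil$ and $\tau=\eps(\lambda/K)^{C_2T}$, for large constants $C_1,C_2$. Discard surplus columns and add noise as needed. By Lemma~\ref{lem:oracle} and Theorem~\ref{thm:main}, we can train a decoder with mean squared error at most $\tau^2/(200N)$ within the stated cost. Decode two fresh batches of $N$ sketches. With probability $0.99$, all $2N$ errors are at most $\tau$.

\emph{Candidate subspaces.} The candidates are the $T$-dimensional spans of $T$ decoded vectors from the first batch. Put $\tau'=3T^2\tau/\lambda$. Accept a candidate if at least a fraction $p_0/2$ of the second decoded batch lies within $\tau'$ of it. We use Hoeffding's inequality and union bounds below, with total failure probability at most $0.05$.

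Each support occurs in at least a fraction $p_0/2$ of each batch. Consider $T$ independent signals with support $S$. By (iii), with probability at least $\frac12$, each of them is at distance at least $\lambda/(2T)$ from the span of the others. Their matrix then has smallest singular value at least $\lambda/(2T^{3/2})$. Splitting the first batch into disjoint groups, we find such a group for every $S$. Its decoded vectors span a candidate that is within $2T^2\tau/\lambda$ of every unit vector in $\mathcal V_S$. This candidate is accepted.

Conversely, let $\mathcal W$ be an accepted candidate, with projector $P$. There are at most $N^T$ candidates, and they are independent of the signals in the second batch. Hence $\PP(\dist(x,\mathcal W)\le2\tau')\ge p_0/4$. The same bound holds conditionally on some support $S$. Since the dimensions agree, $\|(I-P)P_S\|=\|P-P_S\|$. If this number is nonzero, a top right singular vector $v\in\mathcal V_S$ of $(I-P)P_S$ satisfies $\dist(x,\mathcal W)\ge\|P-P_S\|\,|\ip vx|$ on $\mathcal V_S$. By (iii),
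\[
\|P-P_S\|\le\tau'':=8\tau'/(\lambda p_0).
\]
Thus every accepted projector is within $\tau''$ of some $P_S$, and every $P_S$ is within $\tau''$ of an accepted projector.

\emph{Intersections.} By (i), the matrix $2I-P_S-P_{S'}$ has kernel $\mathcal V_{S\cap S'}$. We claim that its other eigenvalues are at least $g=\lambda^2/(8T)$. Let $z$ be a unit vector orthogonal to the kernel. Write $P_Sz=Db$ and $P_{S'}z=Db'$, with $b,b'$ supported on $S,S'$, and let $e,e'$ be the two residual norms. By (i), $\|b-b'\|\le(e+e')/\lambda$, and this also bounds the part of $b$ outside $S'$. So
\[
1=\dist(z,\mathcal V_{S\cap S'})\le e+\sqrt T(e+e')/\lambda,
\]
which gives $e^2+e'^2\ge g$, as claimed.

For each pair of accepted projectors $P,P'$, possibly equal, test whether $2I-P-P'$ has exactly one eigenvalue below $g/2$. If so, keep its unit eigenvector. By Weyl's inequality, the test passes exactly when the corresponding supports share one atom. By the Davis--Kahan theorem, the eigenvector is then within $C\tau''/g\le\min(\eps,\lambda/4)$ of that atom, up to sign. Every atom arises in this way because $K\ge2T$. Distinct atoms are at least $\sqrt2\lambda$ apart up to sign, so duplicates can be removed.
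\end{proof}

\section{Lower Bounds and Limitations}

We finally show that both the extra measurement and an exponential factor are needed in Theorem~\ref{thm:main}.

\begin{prop}
Let $\sigma=1$.
\begin{itemize}
\item[(a)] For every $q\ge1$, there are a column distribution and two signal distributions satisfying Assumption~\ref{ass:main} with the following property. Any decoder that uses only $q$-column sketches, in any number, has risk at least $\mmse_q+(2e)^{-q-1}$ for one of the two.
\item[(b)] Let $p=K\ge CT$, $D=I$, and let the columns be standard Gaussian. For some $m=\Theta(T\ln(K/T))$, any algorithm that attains \eqref{eq:main} with $\eps=1/20$ for all signal distributions in Assumption~\ref{ass:main} needs $(K/T)^{cT}$ sketches.
\end{itemize}
\end{prop}

\begin{proof}
(a) Take $p=K=T=q+1$. Let $r$ be $\sqrt p$ times a uniformly random coordinate vector. For a uniformly random sign $b$, let $\sqrt p\,x$ be uniform on the sign vectors whose product is $b$. Any $q$ coordinates are independent uniform signs, so the training data are independent of $b$. The average excess risk is therefore at least
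\[
\E\big\|\E[x\mid R,y,b]-\E[x\mid R,y]\big\|^2 .
\]
The $q$ observed coordinates are distinct with probability $p!/p^q$. In that case, the two conditional means of the unseen coordinate are $bp^{-1/2}\prod_j\tanh y_j$ and $0$. The linear estimate $y_j/2$ of the $j$th observed sign has mean squared error $\frac12$, so $\E\tanh^2y_j\ge\frac12$. The excess is thus at least $2^{-q}p!/p^p\ge(2e)^{-p}$.

(b) There are $M\ge(K/4T)^{T/2}$ sets of size $T$ whose pairwise intersections have size below $T/2$ \cite[Lemma 10.12]{FR}. Their normalized indicator vectors form a code with minimum distance at least $1$. Put $m=\lfloor\ln M\rfloor$, $q=m-1$ and $N=\lfloor(5/4)^{q/4}\rfloor$. Let the signal be uniform on a list of $N$ independent uniformly random codewords.

When the list is known, maximum likelihood prefers a given wrong codeword with probability at most $(5/4)^{-q/2}$. So $\mmse_q\le4(5/4)^{-q/4}<1/80$ for large $C$.

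Suppose there are at most $N/2$ training sketches. With probability at least $\frac12$, the new signal comes from an unused position in the list. It is then uniform on the code and independent of the training data. Its sketch carries at most $\frac m2\ln2$ nats of information. By Fano's inequality, the codeword nearest to $\hat x$ is wrong with conditional probability at least $\frac12$, and then $\|\hat x-x\|\ge\frac12$. The average risk is at least $1/16$, so for some list the excess is above $1/20$.
\end{proof}

Several questions remain open. The polynomials in our bounds have large degree, and we make no claim about practical running time or about the convergence of the compressive K-SVD iteration of \cite{Source}. The lower bound (b) concerns arbitrary coefficient distributions, and structured ones may be much easier. We do not know whether the exponents in Theorem~\ref{thm:dict} are necessary. Finally, Theorem~\ref{thm:kmeans} does not cover $1\le s<2$, where a sparse-Bernoulli variable is not a difference of two i.i.d.\ variables.

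\end{document}
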